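# Short proofs of corrected error bounds and asymptotic normality in the estimation of the asymptotic topothesy

Claude

*Autonomous unpublished manuscript*

**Abstract** Richard (2017) estimates the anisotropy of a Hölder Gaussian field by penalized least squares. His main theorem bounds the bias and the standard deviation of the estimator in a finite linear model. We give a proof of a few lines, for penalty matrices whose nonzero eigenvalues are at least 1. It sharpens the bias bound. It also sharpens the standard deviation bound for the penalized coefficients, and for the whole vector when the penalty is invertible. For a singular penalty, the printed bound on the whole vector is false, and we supply the missing term. We also prove directly the limit theorem for quadratic variations on which the method rests. For a field of index $H$ on $\mathbb R^d$ with nonzero asymptotic topothesy, and a kernel of exact order $K$ no lower than the order of the field, the recentred log-variations are asymptotically Gaussian at rate $N^{d/2}$ if and only if $K+1>H+d/4$. The printed centring requires a further assumption.

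**Keywords** anisotropy · intrinsic random field · quadratic variations · penalized least squares · parallel sum

## 1 Introduction

This paper deals with the estimation of the asymptotic topothesy, a function which measures how much each direction contributes to the roughness of a Gaussian field. The method of Richard (2017) has two stages. A regression on quadratic variations estimates a convolution of the topothesy, and a penalized inversion then undoes the convolution.

Each stage rests on a theorem. Theorem 1 of that paper, quoted from Richard (2016), states that log-variations are asymptotically Gaussian. Theorem 2, its own main theorem, bounds the errors of the inversion. We keep this numbering, and write (R$n$) for Equation ($n$) of version 2 of the preprint.

However, neither statement is correct exactly as printed, so neither can be proved word for word. Section 4 gives counterexamples. Our aim is to prove simply the parts that are true and to correct the others.

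We first consider Theorem 2. The original proof bounds the inverse of the non-symmetric matrix $I+\lambda B^{-1}R$ through its eigenvalues, and then estimates a trace entry by entry. The resulting inequality (R34), used for both the bias and the variance, fails for the singular penalty $R$ of that paper. We work with symmetric matrices instead, and each bound comes from one chain of inequalities. With the nonzero eigenvalues of $R$ at least 1, as in Richard's implementation, we obtain the following.

- The bias bound (R27) holds for every penalty weight $\lambda>0$.
- The standard deviation bound (R28) holds for every $\lambda>0$, with a factor $\sqrt\kappa$ to spare, if $R$ is invertible or if only penalized coefficients are counted. Here $\kappa$ is the condition number of $B$.
- For the whole vector and a singular $R$, a variance term independent of $\lambda$ must be added. The recommended value of $\lambda$ is unaffected.

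The tools are classical. The inequality behind the bias bound is the norm inequality for parallel sums of Anderson and Duffin (1969), which we reprove in one line. Simultaneous diagonalization is standard in Tikhonov regularization (Hansen, 1998).

In a second part, we prove a corrected Theorem 1, so that nothing is imported from Richard (2016). The closest work is that of Biermé et al. (2011), who treat quadratic variations through a Breuer–Major theorem for triangular arrays. The use of $L^2$ convergence of periodized spectral densities comes from them. We need no Breuer–Major theorem: one $\ell^2$ limit of covariances gives the mean, the variance and the normality. The last step is the classical diagonalization of a Gaussian quadratic form, as in Istas and Lang (1997). For a fixed stationary field, the corresponding limit theorem and threshold are known (Lavancier and Philippe, 2008, Propositions 6 and 7).

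## 2 Theoretical Framework

### 2.1 Intrinsic Random Fields

Let $Z$ be a Gaussian intrinsic random field of order $M\ge-1$ on $\mathbb R^d$, with spectral density $f$ (Matheron, 1973). This means the following. Finite combinations $\sum_k\lambda_kZ(x_k)$ whose weights annihilate polynomials of degree at most $M$ are centred, and two of them have covariance

$$
\frac1{(2\pi)^d}\int_{\mathbb R^d}\Big(\sum_k\lambda_ke^{\mathrm i\langle x_k,w\rangle}\Big)\overline{\Big(\sum_l\lambda'_le^{\mathrm i\langle x'_l,w\rangle}\Big)}f(w)\,dw. \tag{1}
$$

The function $f$ is even and nonnegative, and $|w|^{2M+2}f(w)$ is locally integrable.

### 2.2 Asymptotic Topothesy

Fix $H\in(0,1)$ and $A\ge1$. We assume that, almost everywhere in $w$ and in the unit vector $s$,

$$
f(w)\le C|w|^{-2H-d}\ \text{ for }|w|>A,\qquad \tau^*(s)=\lim_{\rho\to\infty}\rho^{2H+d}f(\rho s)\ \text{ exists}. \tag{2}
$$

The function $\tau^*$ is the asymptotic topothesy. We set $f^*(w)=\tau^*(w/|w|)\,|w|^{-2H-d}$.

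Richard's condition (R6) reads

$$
0\le f(w)-\tau(s)|w|^{-2\eta(s)-d}\le C|w|^{-2H-d-\gamma},\qquad |w|>A,\quad s=w/|w|,
$$

with $\gamma>0$, $\tau$ bounded, and $\eta\ge H$ almost everywhere on $\{\tau>0\}$. It implies (2), with $\tau^*=\tau\mathbf 1_{\{\eta=H\}}$.

We also assume that $\tau^*$ is not almost everywhere zero. Otherwise the logarithm in (4) below, as in (R17), is undefined.

## 3 Estimation Method

### 3.1 Multi-oriented Quadratic Variations

Let $v$ be a finitely supported real kernel on $\mathbb Z^d$ of exact order $K\ge\max(M,0)$: it annihilates all polynomials of degree at most $K$, but not all those of degree $K+1$. Put $\hat v(\xi)=\sum_kv[k]e^{-\mathrm i\langle k,\xi\rangle}$.

For $i$ in a finite set $\mathcal I$, let $T_i=|u_i|O_i$, where $u_i\ne0$ and $O_i$ is a rotation. We require that $T_i$ maps the support of $v$ into $\mathbb Z^d$. Define

$$
V_i^N[m]=\sum_kv[k]\,Z\Big(\frac{m-T_ik}{N}\Big),\qquad W_i^N=\frac1n\sum_{m\in\mathcal E_N}V_i^N[m]^2,\qquad Y_i^N=\log W_i^N.
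$$

Here $\mathcal E_N$ is the set of lattice positions where all the increments can be computed from the grid $\{1,\dots,N\}^d$. It is a box with sides $N-O(1)$, and $n=|\mathcal E_N|\sim N^d$.

The intercepts are

$$
\beta_i=\frac1{(2\pi)^d}\int_{S^{d-1}}\tau^*(s)\,\Gamma(O_i^Ts)\,ds,\qquad \Gamma(s)=\int_0^\infty|\hat v(\rho s)|^2\rho^{-2H-1}d\rho. \tag{3}
$$

This is the convolution (R18), written on the sphere. Each $\beta_i$ is positive, because $\hat v\neq0$ almost everywhere. Define random errors $\epsilon_i^N$ and deterministic offsets $c_i^N$ by

$$
Y_i^N=Hx_i^N+\log\beta_i+\epsilon_i^N,\qquad \log\mathbb EW_i^N=Hx_i^N+\log\beta_i+c_i^N, \tag{4}
$$

where $x_i^N=\log(|u_i|^2/N^2)$. The source prints $N$ for $N^2$ in $x_i^N$.

**Theorem 1** *Under the assumptions above, $c^N\to0$, and the following holds.*

*(i) If $K+1>H+d/4$, then $N^{d/2}(\epsilon^N-c^N)$ converges in distribution to a centred Gaussian vector. Hence $N^{d/2}\epsilon^N$ has a centred Gaussian limit if and only if $N^{d/2}c^N\to0$. This is the case when, for some $\gamma>d/2$,*

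$$
|f(w)-f^*(w)|\le C|w|^{-2H-d-\gamma}\quad\text{for }|w|>A. \tag{5}
$$

*(ii) If $K+1\le H+d/4$, then for every $i$ and every deterministic sequence $(y_N)$, the sequence $N^{d/2}(Y_i^N-y_N)$ is not tight.*

The source assumes $K>M$, and also $K\ge M/2+d/4$ if $d>4$. For $M\ge0$ this gives $K\ge\max(1,d/4)$, so (i) applies. For $M=-1$, both cases can occur.

### 3.2 Inverse Problem

From now on, $\tau^*\ne0$ denotes a finite vector of expansion coefficients of the topothesy. We use the model of Richard's Theorem 2, in which the error in estimating $H$ is neglected. One observes a vector $\tilde\beta$ with mean $\beta=L\tau^*$ and positive definite covariance $\Sigma$, where $L$ has full column rank. For $\lambda>0$, the estimator is

$$
\tilde\tau_\lambda=(B+\lambda R)^{-1}L^T\Sigma^{-1}\tilde\beta,\qquad B=L^T\Sigma^{-1}L.
$$

The penalty $R\neq0$ is symmetric and positive semidefinite, with nonzero eigenvalues at least 1. This is only a normalization, since a scalar factor can be moved into $\lambda$. It is used in the original proof, and the bounds require it: (R27) fails for the scalars $B=1$, $R=1/2$.

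Richard's penalty is $R=\operatorname{diag}(0,r_1,\dots,r_a)$, with Sobolev weights $r_m\ge1$. The zero entry leaves the constant coefficient free.

We write $|\cdot|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. Let $\nu_-$ and $\nu_+$ be the extreme eigenvalues of $B$, and let $V$ be the covariance of $\tilde\tau_\lambda$. Put

$$
\kappa=\frac{\nu_+}{\nu_-},\quad \theta=\frac{\nu_+}{\nu_++\lambda},\quad q=\langle\Sigma^{-1}\beta,\beta\rangle,\quad \mathrm{BIAS}=\frac{|\mathbb E\tilde\tau_\lambda-\tau^*|}{|\tau^*|},\quad \mathrm{STD}=\frac{\sqrt{\operatorname{tr}V}}{|\tau^*|}.
$$

The printed claims (R27) and (R28) are $\mathrm{BIAS}\le b(\lambda)$ and $\mathrm{STD}\le\sigma(\lambda)$, where

$$
b(\lambda)=\frac{\lambda\kappa|R|}{\lambda+\nu_+},\qquad \sigma(\lambda)=\frac{\kappa\nu_+\sqrt{\nu_-}\sqrt{\operatorname{tr}B^{-1}}}{\sqrt q\,(\lambda+\nu_+)}.
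$$

Finally, let $\Pi$ be the orthogonal projector onto the range of $R$. Let $P=U(U^TBU)^{-1}U^T$, where the columns of $U$ form any basis of $\ker R$. For an invertible $R$, we have $\Pi=I$ and $P=0$. For Richard's penalty, $\Pi$ deletes the constant coefficient and $\operatorname{tr}P=1/B_{00}$.

**Theorem 2** *In this model, for every $\lambda>0$,*

$$
\mathrm{BIAS}\le\frac{\lambda\kappa|R|}{\lambda|R|+\nu_+}\le b(\lambda), \tag{6}
$$

$$
P\preceq V\preceq P+\theta^2(B^{-1}-P). \tag{7}
$$

*Consequently,*

$$
\frac{\operatorname{tr}(\Pi V\Pi)}{|\tau^*|^2}\le\frac{\sigma(\lambda)^2}{\kappa},\qquad \frac{\operatorname{tr}P}{|\tau^*|^2}\le\mathrm{STD}^2\le\frac{\operatorname{tr}P}{|\tau^*|^2}+\frac{\sigma(\lambda)^2}{\kappa}. \tag{8}
$$

*In particular, if $R$ is invertible, then $\mathrm{STD}\le\sigma(\lambda)/\sqrt\kappa\le\sigma(\lambda)$.*

### 3.3 Choice of $\lambda$

**Corollary 1** *Let $R$ be Richard's penalty, and put $\chi=B_{00}\operatorname{tr}B^{-1}$.*

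*(i) The printed bound $\mathrm{STD}\le\sigma(\lambda)$ holds if $(1+\lambda/\nu_+)^2\le1+(\kappa-1)\chi$. It fails for every $\tau^*$ if $(1+\lambda/\nu_+)^2>\kappa^2\chi$.*

*(ii) For every $\lambda>0$,*

$$
\frac{\mathbb E|\tilde\tau_\lambda-\tau^*|^2}{|\tau^*|^2}\le b(\lambda)^2+\sigma(\lambda)^2+\frac1{B_{00}|\tau^*|^2}.
$$

*The right side is minimal at $\lambda^*=\nu_+\nu_-\operatorname{tr}(B^{-1})/(q|R|^2)$, which is the value (R29).*

## 4 Counterexamples

*Example 1 (Variance)* Take $L=\Sigma=I_2$, $R=\operatorname{diag}(0,1)$ and $\tau^*=(1,0)^T$. For every $\lambda>0$,

$$
\mathrm{STD}^2=1+(1+\lambda)^{-2}>2(1+\lambda)^{-2}=\sigma(\lambda)^2.
$$

So (R28) fails, while the upper bound in (7) is an equality. The relative mean square error exceeds $b^2+\sigma^2$ by $2\lambda/(1+\lambda)^2$, so the last term in Corollary 1 (ii) cannot be dropped. The faulty step (R34) asserts that $|(I+\lambda B^{-1}R)^{-1}|\le\theta<1$, although this matrix fixes every vector of $\ker R$.

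*Example 2 (Centring)* Take $d=2$, $M=0$, $K=1$ and $f(w)=|w|^{-5/2}+|w|^{-3}$. The printed hypotheses hold with $H=1/4$ and $\gamma=1/2$. By (1) and homogeneity, $c_i^N=\log(1+C_iN^{-1/2})$ with $C_i>0$. Theorem 1 (i) then shows that $N\epsilon_i^N\to+\infty$ in probability.

*Example 3 (Kernel order)* Take $d=2$, $M=-1$, $K=0$ and $f(w)=\min(1,|w|^{-7/2})$. The printed hypotheses hold with $H=3/4$. By Theorem 1 (ii), no deterministic centring gives a limit at rate $N$.

## 5 Discussion

The corrections leave the estimator and the rule for choosing $\lambda$ unchanged. The missing variance term is carried by the constant coefficient, and the nonconstant coefficients obey the printed bound. The centring matters more in practice, since the offset $c^N$ may dominate the fluctuations when (5) fails.

Like the original, Theorem 2 treats $L$ and $\Sigma$ as known and $\lambda$ as deterministic. Our objections concern the statements in version 2 of the preprint. We have not compared them with later versions or with the formulation in Richard (2016).

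## References

- Anderson, W.N., Duffin, R.J.: Series and parallel addition of matrices. *J. Math. Anal. Appl.* **26**, 576–594 (1969)
- Biermé, H., Bonami, A., León, J.R.: Central limit theorems and quadratic variations in terms of spectral density. *Electron. J. Probab.* **16**, 362–395 (2011)
- Hansen, P.C.: *Rank-Deficient and Discrete Ill-Posed Problems*. SIAM (1998)
- Istas, J., Lang, G.: Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. Henri Poincaré Probab. Stat.* **33**(4), 407–436 (1997)
- Lavancier, F., Philippe, A.: Some convergence results on quadratic forms for random fields and application to empirical covariances. arXiv:0812.4166 (2008)
- Matheron, G.: The intrinsic random functions and their applications. *Adv. Appl. Probab.* **5**, 439–468 (1973)
- Richard, F.: Tests of isotropy for rough textures of trended images. *Stat. Sinica* **26**(3), 1279–1304 (2016)
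- Richard, F.: Anisotropy of Hölder Gaussian random fields: characterization, estimation, and application to image textures. Preprint hal-01412095v2 (2017)

## A Proofs

The two theorems are proved independently. We begin with the main one.

***Proof (Theorem 2)*** Put $G=B+\lambda R$. The vector $L^T\Sigma^{-1}\tilde\beta$ has mean $B\tau^*$ and covariance $B$. Therefore

$$
\tau^*-\mathbb E\tilde\tau_\lambda=B^{-1}(B-BG^{-1}B)\tau^*,\qquad V=G^{-1}BG^{-1}.
$$

*Bias.* With $\ell=\lambda|R|\ge\lambda$, we have $B\preceq G\preceq B+\ell I$. Inversion reverses the order, so

$$
0\preceq B-BG^{-1}B\preceq B-B(B+\ell I)^{-1}B=\ell B(B+\ell I)^{-1}\preceq\frac{\ell\nu_+}{\ell+\nu_+}I.
$$

Since $|B^{-1}|=1/\nu_-$, this gives (6).

*Variance.* Choose a basis with $z_j^TBz_k=\delta_{jk}$ and $Rz_j=\mu_jBz_j$, $\mu_j\ge0$. Then

$$
B^{-1}=\sum_jz_jz_j^T,\qquad P=\sum_{\mu_j=0}z_jz_j^T,\qquad V=\sum_j\frac{z_jz_j^T}{(1+\lambda\mu_j)^2}.
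$$

From $R\preceq R^2$ and $B^2\preceq\nu_+B$,

$$
\mu_j=z_j^TRz_j\le|Rz_j|^2=\mu_j^2|Bz_j|^2\le\mu_j^2\nu_+.
$$

So every nonzero $\mu_j$ satisfies $(1+\lambda\mu_j)^{-1}\le\theta$, which gives (7).

Finally, $\sigma^2=\kappa\theta^2\nu_+\operatorname{tr}(B^{-1})/q$ and $q=\langle B\tau^*,\tau^*\rangle\in[\nu_-|\tau^*|^2,\nu_+|\tau^*|^2]$. Hence

$$
\kappa\,\theta^2\operatorname{tr}B^{-1}\le\sigma^2|\tau^*|^2\le\kappa^2\theta^2\operatorname{tr}B^{-1}. \tag{9}
$$

Taking traces in (7), and using $\Pi P=0$ for the first inequality, yields (8). ∎

***Proof (Corollary 1)*** By (7),

$$
1\le B_{00}\operatorname{tr}V\le1+\theta^2(\chi-1).
$$

By (9), $B_{00}\sigma^2|\tau^*|^2$ lies between $\kappa\theta^2\chi$ and $\kappa^2\theta^2\chi$. Comparing these bounds gives (i).

The inequality in (ii) is the sum of the squared bias bound (6) and the variance bound (8). The derivative of $b^2+\sigma^2$ has the sign of $|R|^2\lambda-\nu_+\nu_-\operatorname{tr}(B^{-1})/q$, which locates the minimum. ∎

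***Proof (Theorem 1)*** Put $\delta=2(K+1-H)>0$. The condition in (i) reads $\delta>d/2$. The functions $a_i(\xi)=\hat v(T_i^T\xi)$ are $2\pi\mathbb Z^d$-periodic and satisfy $|a_i(\xi)|\le C\min(1,|\xi|)^{K+1}$.

*Step 1: covariances.* Let $\mathcal D_N=\{k\in\mathbb Z^d:|k|_\infty<N\}$, which contains $\mathcal E_N-\mathcal E_N$. Put $f_N(\xi)=N^{2H+d}f(N\xi)$. For $k\in\mathcal D_N$, Equation (1) gives

$$
r_{ij}^N(k):=N^{2H}\,\mathbb E\big(V_i^N[m+k]V_j^N[m]\big)=\frac1{(2\pi)^d}\int_{\mathbb R^d}e^{\mathrm i\langle k,\xi\rangle}a_i\overline{a_j}\,f_N\,d\xi.
$$

Set $r_{ij}^N=0$ outside $\mathcal D_N$. Define $r_{ij}$ on $\mathbb Z^d$ by the same integral, with $f^*$ in place of $f_N$. We claim that

$$
r_{ij}^N\to r_{ij}\ \text{ pointwise, and in }\ell^2(\mathbb Z^d)\text{ if }\delta>d/2. \tag{10}
$$

The region $|\xi|\le A/N$ contributes at most

$$
CN^{-\delta}\int_{|w|\le A}|w|^{2K+2}f(w)\,dw=O(N^{-\delta})
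$$

to each term, since $K\ge M$. Its $\ell^2(\mathcal D_N)$ norm is therefore $O(N^{d/2-\delta})$.

The other region contributes the Fourier coefficients, on $[-\pi,\pi]^d$, of

$$
F_{ij}^N(\xi)=a_i(\xi)\overline{a_j(\xi)}\sum_{l\in\mathbb Z^d}\big(f_N\mathbf 1_{\{|\cdot|>A/N\}}\big)(\xi+2\pi l).
$$

By (2), each summand is at most $C|\xi+2\pi l|^{-2H-d}$ and tends almost everywhere to $f^*(\xi+2\pi l)$. Hence

$$
|F_{ij}^N(\xi)|\le C|\xi|^{\delta-d},\qquad F_{ij}^N\to F_{ij}:=a_i\overline{a_j}\sum_lf^*(\cdot+2\pi l)\quad\text{a.e.}
$$

The dominating function is in $L^1$, and it is in $L^2$ if $\delta>d/2$. The Fourier coefficients of $F_{ij}$ are the $r_{ij}(k)$. Dominated convergence and Parseval's identity prove (10).

*Step 2: means.* Polar coordinates give $r_{ii}(0)=|u_i|^{2H}\beta_i$. Thus $c_i^N=\log\big(r_{ii}^N(0)/r_{ii}(0)\big)\to0$.

Suppose that $\delta>d/2$ and that (5) holds. Decreasing $\gamma$ if necessary, we may take $d/2<\gamma<\delta$. Splitting again at $|\xi|=A/N$,

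$$
|r_{ii}^N(0)-r_{ii}(0)|\le CN^{-\delta}+CN^{-\gamma}\int_{\mathbb R^d}\min(1,|\xi|)^{2K+2}|\xi|^{-2H-d-\gamma}d\xi.
$$

The integral is finite, so $N^{d/2}c^N\to0$.

*Step 3: fluctuations.* Fix $t\in\mathbb R^{\mathcal I}$ and put

$$
Q_N=\sqrt n\sum_it_i\big(N^{2H}W_i^N-r_{ii}^N(0)\big).
$$

Let $\Omega$ be the covariance matrix of the Gaussian vector $(N^HV_i^N[m])_{i\in\mathcal I,\,m\in\mathcal E_N}$. Let $\Delta$ be the diagonal matrix with entry $t_i$ at $(i,m)$. Then $Q_N$ has the law of $\sum_l\alpha_l(\zeta_l^2-1)$, where the $\zeta_l$ are independent standard Gaussian variables and the $\alpha_l$ are the eigenvalues of $n^{-1/2}\Omega^{1/2}\Delta\Omega^{1/2}$. Moreover,

$$
\sum_l\alpha_l^2=\frac{\operatorname{tr}(\Omega\Delta\Omega\Delta)}n=\sum_{i,j}t_it_j\sum_k\frac{|\mathcal E_N\cap(\mathcal E_N+k)|}{n}\,r_{ij}^N(k)^2. \tag{11}
$$

The weights in the inner sum lie in $[0,1]$ and tend to 1 for each $k$.

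Assume $\delta>d/2$. By (10), the sum (11) tends to $\sum_{i,j}t_it_j\|r_{ij}\|_2^2$. Bounding $|\Omega|$ by its largest absolute row sum gives

$$
\max_l|\alpha_l|\le Cn^{-1/2}\max_{i,j}\|r_{ij}^N\|_1.
$$

For fixed $J$, the Cauchy–Schwarz inequality on $\mathcal D_N\cap\{|k|>J\}$ and (10) give

$$
\limsup_N\,n^{-1/2}\|r_{ij}^N\|_1\le2^{d/2}\Big(\sum_{|k|>J}r_{ij}(k)^2\Big)^{1/2}.
$$

Letting $J\to\infty$ shows that $\max_l|\alpha_l|\to0$. Therefore

$$
\mathbb Ee^{\mathrm iQ_N}=\prod_l\frac{e^{-\mathrm i\alpha_l}}{\sqrt{1-2\mathrm i\alpha_l}}=\exp\Big(-(1+o(1))\sum_l\alpha_l^2\Big)\longrightarrow\exp\Big(-\sum_{i,j}t_it_j\|r_{ij}\|_2^2\Big).
$$

Now $\epsilon_i^N-c_i^N=\log\big(N^{2H}W_i^N/r_{ii}^N(0)\big)$. By Lévy's theorem and the delta method, $N^{d/2}(\epsilon^N-c^N)$ has a centred Gaussian limit, with covariance entries $2\|r_{ij}\|_2^2/(r_{ii}(0)r_{jj}(0))$. Adding the deterministic vector $N^{d/2}c^N$ gives a centred Gaussian limit exactly when that vector tends to zero. Together with Step 2, this proves (i).

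*Step 4: necessity.* Assume $\delta\le d/2$ and fix $i$. The leading Taylor term of $a_i$ at 0 is a nonzero homogeneous polynomial of degree $K+1$. Its modulus and $\tau^*$ are both bounded below on some set of directions of positive measure. In the cone over this set, near 0,

$$
F_{ii}(\xi)\ge|a_i(\xi)|^2f^*(\xi)\ge c|\xi|^{\delta-d},\qquad c>0.
$$

Thus $F_{ii}\notin L^2$, and so $r_{ii}\notin\ell^2$. Take $t$ supported at $i$, with any $t_i\neq0$. By (10), (11) and Fatou's lemma, $\sum_l\alpha_l^2\to\infty$, whence

$$
|\mathbb Ee^{\mathrm iQ_N}|=\prod_l(1+4\alpha_l^2)^{-1/4}\le\Big(1+4\sum_l\alpha_l^2\Big)^{-1/4}\to0.
$$

So no deterministic translate of $\sqrt n\,N^{2H}W_i^N$ is tight. Indeed, a subsequential limit would have a characteristic function vanishing everywhere except at 0.

Suppose now that $N^{d/2}(Y_i^N-y_N)$ is tight. Then $\sqrt n\,(W_i^Ne^{-y_N}-1)$ is tight, and $W_i^Ne^{-y_N}\to1$ in probability. Since $N^{2H}W_i^N$ has bounded mean, $N^{2H}e^{y_N}$ is bounded. Multiplying, we find that $\sqrt n\,N^{2H}(W_i^N-e^{y_N})$ is tight. This contradiction proves (ii). ∎
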